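# Energy Buckets and the Limits of Minimum Matching Bounds on the Partition Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum matching bound of Ermon, Gomes, Sabharwal and Selman splits a graphical model into forests and derives a lower bound on the partition function from their densities of states. We study how far the choice of split can raise this bound, for pairwise models with $N$ variables over a fixed alphabet. If two forests cover the graph, some split makes the bound exact, although it may have exponentially many energy buckets. On every graph, some split with polynomially many buckets reaches the best forest-structured mean-field bound, up to a vanishing error. Our main result is a converse. On planar graphs, and on any hyperfinite class, no split with $e^{o(N)}$ buckets improves on that mean-field bound by more than a factor $e^{o(N)}$, whatever the potentials and the number of forests. For bounded interactions the exponential threshold is sharp. On cliques the converse fails: for an antiferromagnetic Ising model, $O(N^3)$ buckets give an exponential improvement.

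## 1 Introduction

Many bounds on the partition function are obtained by writing the energy of a model as a sum of tree-structured energies. Tree reweighting [2] turns the partition functions of the trees into an upper bound, and negative tree reweighting [3] turns them into a lower bound. Ermon et al. [1] proposed using the whole density of states of each tree, that is, the number of configurations in each energy bucket. Matching these configurations in the least favorable way gives a lower bound that is at least as strong as negative tree reweighting for the same decomposition. In their experiments on Ising grids, it was slightly stronger than naive mean field. They noted that other decompositions might give better bounds.

The natural benchmark is structured mean field [4], optimized over all forests of the graph. Liu and Ihler [3] recover structured mean field as a limit of negative tree reweighting for forests that stay acyclic when any one edge is added. They leave open the relationship for other forests, such as spanning trees. In the other direction, a mixture of $B$ distributions improves the mean-field bound of its best member by at most $\log B$ [5]. That argument does not limit matching bounds, which can exploit cancellations between the counts of different trees, as well as the integrality of those counts.

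In this paper we find the exact leading order of the optimized matching bound on hyperfinite graphs, which include all planar graphs. Let $\Phi$ be the best forest-structured mean-field bound on $\log Z$, and let $L_B$ be the best matching bound that uses at most $B$ buckets. For an absolute constant $C$, and uniformly over all pairwise potentials on a fixed alphabet,

$$\log L_B=\Phi+o(N)\qquad\text{whenever}\qquad N^{C}\le B\le e^{o(N)}. \tag{1}$$

The lower estimate comes from a construction that works on all graphs (Theorem 2). The upper estimate is our main result (Theorem 3). Neither of its hypotheses can be dropped: exponentially many buckets do give further gains (Theorems 1 and 4), and so do polynomially many buckets on a clique (Theorem 5). Our constructions show that good decompositions exist. We do not claim that the best one can be found efficiently.

## 2 Problem definition and setup

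Let $G=(V,E)$ have $N$ vertices, fix $q\ge2$, and let $\mathcal X=\{0,\dots,q-1\}^V$. A pairwise model has a real-valued energy and a partition function

$$\theta(x)=\sum_{\alpha\in V\cup E}\theta_\alpha(x_\alpha),\qquad Z=\sum_{x\in\mathcal X}e^{\theta(x)}.$$

A *forest energy* uses only unary terms and the edges of one forest in $G$. All forests are taken to contain every vertex. A *decomposition* is an identity $\theta=\theta^1+\dots+\theta^n$ in which each *component* $\theta^i$ is a forest energy. The convex weights of [1] are absorbed into the components.

A *bucket* is a nonempty level set of a component, and $B$ is the number of buckets summed over all components. Thus $B$ is the number of entries in the $n$ densities of states. The minimum matching bound [1, Theorem 4] is

$$L=\min_{\sigma_1,\dots,\sigma_n}\ \sum_{x\in\mathcal X}\exp\Big(\sum_{i=1}^n\theta^i(\sigma_i(x))\Big)\le Z,$$

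where the $\sigma_i$ are permutations of $\mathcal X$.

A *forest distribution* has the form $Q(x)=\prod_vQ(x_v\mid x_{\mathrm{pa}(v)})$ for a rooted forest in $G$. With $H$ denoting entropy, put

$$\Psi(Q)=H(Q)+\mathbb E_Q\theta,\qquad \Phi=\max\{\Psi(Q):Q\text{ a forest distribution}\}.$$

Point masses are forest distributions, so $\max\theta\le\Phi\le\log Z$.

A class of graphs is *hyperfinite* if for every $\epsilon>0$ there is a $b$ such that every graph in the class can be split into connected components of at most $b$ vertices by deleting at most $\epsilon N$ vertices. Planar graphs form such a class [6], as do graphs excluding any fixed minor [7]. No bound on degrees is required.

## 3 Improving the lower bound using penalties

Adding terms that sum to zero to the components leaves the model unchanged, but it can force matched configurations to agree.

**Lemma 1.** *Let $g^1,\dots,g^n$ be energies on the forests of a decomposition, with $\sum_ig^i=0$. For all large $\Lambda$, every minimum matching for the components $\theta^i+\Lambda g^i$ satisfies $\sum_ig^i(\sigma_i(x))=0$ for every $x$.*

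*Proof.* These quantities sum to zero over $x$. If one is nonzero, then one is positive, and for large $\Lambda$ its term alone exceeds $Z$. There are only finitely many matchings. ∎

**Theorem 1.** *If two forests cover $G$, then some decomposition with $n=2$ has $L=Z$.*

*Proof.* Number the vertices and take $g^1=-g^2=\sum_vq^vx_v$. This function is injective, so Lemma 1 forces $\sigma_1=\sigma_2$. ∎

A smaller penalty sometimes suffices. The $2\times2$ Ising example of [1] splits a four-cycle into a path and an edge $uv$, and obtains $L\approx134.27$. Take $g^1=-g^2=x_u+x_v$. This sum determines the energy of the edge $uv$, so the bound rises to $Z\approx199.86$.

The construction in Theorem 1 uses $2q^N$ buckets. The next construction is much more economical.

**Proposition 1.** *Let $f$ be a forest energy with $K$ values, and let $Q$ be a distribution that is constant on each level set of $f$. Some decomposition with $B\le(K+1)q^2(N+|E|)$ has $\log L\ge\Psi(Q)$.*

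*Proof.* Put $h_v=x_v$ and $h_{uv}=x_u+qx_v$. For each $\alpha\in V\cup E$, use the two components

$$\theta_\alpha-\Lambda\mu_\alpha h_\alpha\qquad\text{and}\qquad\Lambda(\lambda_\alpha f+\mu_\alpha h_\alpha),$$

where $\sum_\alpha\lambda_\alpha=0$. They are forest energies with at most $q^2$ and $Kq^2$ values, and all the components together sum to $\theta$.

Let $x^\alpha,y^\alpha$ be the configurations that a matched tuple assigns to these two components. By Lemma 1, every tuple of a minimum matching satisfies

$$\sum_\alpha\mu_\alpha\big(h_\alpha(y^\alpha)-h_\alpha(x^\alpha)\big)+\sum_\alpha\lambda_\alpha f(y^\alpha)=0.$$

Choose $(\lambda,\mu)$ outside finitely many proper subspaces of $\{\sum_\alpha\lambda_\alpha=0\}$. The equation then forces $x^\alpha$ and $y^\alpha$ to agree on $\alpha$, and it forces all the values $f(y^\alpha)$ to coincide.

Let $S_k=\{f=k\}$, and let $m_k$ be the average of $\theta$ on $S_k$. Among the tuples with common value $k$, each $y^\alpha$ runs through $S_k$ exactly once. These tuples therefore have average energy $m_k$, and Jensen's inequality gives $L\ge\sum_k|S_k|e^{m_k}$. Finally,

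$$\Psi(Q)=\sum_kQ(S_k)\log\frac{|S_k|e^{m_k}}{Q(S_k)}\le\log\sum_k|S_k|e^{m_k}.\qquad∎$$

**Theorem 2.** *On every graph, every pairwise model has a decomposition with $B\le N^{O(1)}$ and $\log L\ge\Phi-o(1)$. Both estimates are uniform in the graph and the potentials.*

*Proof.* Let $Q$ attain $\Phi$, and put $\epsilon=N^{-2}$. Replace every conditional probability below $\epsilon/(qN)$ by zero, and round the others down to powers of $e^{-\epsilon/N}$. The resulting product is at most $Q$ and has mass at least $1-2\epsilon$. Let $Q'$ be its normalization.

The rounding exponents are polynomially bounded nonnegative integers. Represent a zero factor by one more than the largest possible sum of these exponents. The sum of the $N$ resulting integers is a forest energy with polynomially many values, and it determines $Q'$.

The total variation distance between $Q$ and $Q'$ is at most $2\epsilon$, so $H(Q')=H(Q)+o(1)$. Since $\Psi(Q)\ge\max\theta$, we have $\mathbb E_Q[\max\theta-\theta]\le N\log q$. Together with $Q'\le Q/(1-2\epsilon)$, this gives $\mathbb E_{Q'}\theta\ge\mathbb E_Q\theta-o(1)$. Apply Proposition 1 to $Q'$. ∎

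## 4 Limits on the lower bound

**Theorem 3.** *Fix $q$, a hyperfinite class of graphs, and $\delta>0$. There is a $c>0$ such that the following holds for all large $N$. For every pairwise model on an $N$-vertex graph in the class, every decomposition with $B\le e^{cN}$ satisfies*

$$\log L\le\Phi+\delta N.$$

Theorems 2 and 3 together give (1).

The proof starts by turning a large value of $L$ into a signed function $F\le e^\theta$ with a large sum (Section 4.1). After we condition on a separator, the model breaks into small blocks, and various matrices formed from $F$ have low rank. Low rank across blocks makes part of $F$ resemble a product over blocks (Section 4.2). If $F$ beats $\Phi$, many factors of this product are far from every forest distribution. Such factors force some of the other matrices to have high rank, which is a contradiction (Section 4.3).

### 4.1 From matchings to certificates

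A *trade* is a nonzero vector $z\in\{-1,0,1\}^{\mathcal X}$ whose sum on every bucket is zero. Its *length* is the size of its support. Put

$$d(B)=\lceil4B\log_2(2B)\rceil,\qquad\text{so that}\qquad 2^{d(B)}>(d(B)+1)^B.$$

Any $d(B)$ configurations support a trade, because two of their subsets have the same bucket counts. This is the pigeonhole argument behind integer Carathéodory bounds [8]. We combine it with reserved sets that repair rounding errors, as in the absorbing method [9].

**Lemma 2.** *Let $d=d(B)$ and let $\ell\ge d$ be an integer. There are a set $U\subseteq\mathcal X$ with $|\mathcal X\setminus U|\le2\ell d^3$ and a function $F:U\to\mathbb R$ such that*

1. *$F\le e^\theta$ on $U$;*
2. *$\sum_xz(x)F(x)=0$ for every trade $z$ of length at most $\ell$ supported in $U$;*
3. *$\sum_{x\in U}F(x)\ge L-6\ell d^3e^\Phi$.*

*Proof.* Suppose a nonnegative integer vector $\nu$ has the same bucket sums as the all-ones vector. List the multiset $\nu$. For each $i$, the values of $\theta^i$ along this list are a rearrangement of its values on $\mathcal X$. Hence $\nu$ defines a matching, and

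$$L\le\sum_x\nu(x)e^{\theta(x)}. \tag{2}$$

Put $k=2\ell d^2$. Successively remove sets $A_1,\dots,A_k$ from $\mathcal X$, each a maximal subset of the remaining configurations that supports no trade. Let $U$ be what is left, and let $A_0$ be a maximal trade-free subset of $U$. Each $A_h$ has fewer than $d$ elements. By maximality, for every $h\ge0$ and $x\in U\setminus A_h$, there is a trade $z_{h,x}$ supported in $A_h\cup\{x\}$ with value $1$ at $x$.

Let $\mathcal W$ be the real span of the trades of length at most $\ell$ supported in $U$. Consider the linear program

$$\min\Big\{\sum_{x\in U}\nu(x)e^{\theta(x)}:\ \nu\ge0,\ \nu-\mathbf 1_U\in\mathcal W\Big\}.$$

By duality, its value equals $\sum_UF$ for some $F$ satisfying conditions 1 and 2. The trades $z_{0,x}$ are linearly independent, so $\mathcal W$ has codimension less than $d$. Some optimal solution $\nu^*$ therefore has fewer than $d$ nonzero entries.

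We now round $\nu^*$. For each $x\in U\setminus A_0$, subtract $z_{0,x}$ times the fractional part of $\nu^*(x)$. This changes $\nu^*$ by at most $d^2$ in $\ell_1$ norm. The result is $\mathbf 1_U+y$, where $y\in\mathcal W$ is integral outside $A_0$.

Define the linear map $\Pi w=w-\sum_{x\in U\setminus A_0}w(x)z_{0,x}$. Then $y-\Pi y$ is an integer vector in $\mathcal W$. The space $\Pi\mathcal W\subseteq\mathcal W$ is supported on $A_0$. It has a basis of fewer than $d$ images of trades, each an integer vector of $\ell_1$ norm at most $\ell d$. Round the coordinates of $\Pi y$ in this basis. We obtain an integer vector $\nu'\in\mathbf 1_U+\mathcal W$ with

$$\|\nu'-\nu^*\|_1\le d^2+\ell d^2\le k.$$

Extend $\nu'$ by ones outside $U$. Its negative part has mass at most $k$. Cancel each negative unit, at a point $x$ say, by adding $z_{h,x}$, using a different $h\ge1$ each time. The result is a nonnegative integer vector with the correct bucket sums, and it is at most $2$ outside $U$. By (2),

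$$L\le\sum_UF+(k+2kd)e^{\max\theta}\le\sum_UF+6\ell d^3e^\Phi.\qquad∎$$

### 4.2 Functions of low rank

Consider functions on $\Omega_1\times\dots\times\Omega_M$, where $|\Omega_j|\le D$ for a fixed $D$. A function has *cut rank* at most $R$ if, for every partition of the coordinates into two sets, the corresponding matrix has rank at most $R$. Throughout, $M\to\infty$ and $\log R=o(M)$. We write $X\lesssim Y$ for $X\le e^{o(M)}Y$.

We need two auxiliary facts, which we prove for completeness. The first is in the spirit of decompositions of low-complexity measures into product measures [10].

**Lemma 3.** *Let $F\ne0$ have cut rank at most $R$, and put $P=|F|/\|F\|_1$. There is a family $\mathcal Q$ of $e^{o(M)}$ product distributions such that $P(x)\lesssim\max_{Q\in\mathcal Q}Q(x)$, uniformly in $x$.*

*Proof.* Put $r=\lceil\sqrt{M\log 2R}\,\rceil$ and $k=\lfloor M/r\rfloor$. For a set $A$ of $r$ coordinates, the functions $x_A\mapsto F(x_A,y)$ span a space of dimension at most $R$. By Auerbach's lemma, this space has a basis of $\ell_1$-unit vectors whose coordinate functionals have norm one.

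Let the distribution $W_A$ be the average of the absolute values of these basis vectors. Then $P(x_A\mid x_{A^c})\le R\,W_A(x_A)$. By averaging, the same bound holds when we condition on any subset of $A^c$.

Fix $x$ with $P(x)>0$. The chain rule along $k$ random disjoint $r$-sets gives

$$\log P(x)\le k\log R+k\,\mathbb E_A\log W_A(x_A).$$

Order $A$ at random and choose $j\in A$ uniformly. Let $C=A\setminus\{j\}$, and let $C'$ consist of the predecessors of $j$. A second use of the chain rule gives $\mathbb E_A\log W_A(x_A)=r\xi$, where

$$\xi=\mathbb E\log W_{C\cup\{j\}}(x_j\mid x_{C'})\le0.$$

Given $(C,C')$, the index $j$ is uniform outside $C$. Fix a pair $(C,C')$ whose conditional expectation is at least $\xi$. Let $Q$ be the product distribution that is a point mass at $x_C$ on $C$ and has marginals $W_{C\cup\{j\}}(\cdot\mid x_{C'})$ elsewhere. Since $M-r+1\le kr$,

$$\log Q(x)\ge(M-r+1)\xi\ge kr\xi\ge\log P(x)-k\log R.$$

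The triple $(C,C',x_C)$ determines $Q$. There are at most $\binom M{r-1}(2D)^{r-1}=e^{o(M)}$ such triples, and $k\log R=o(M)$. ∎

The second fact uses a many-copy version of the product test of Harrow and Montanaro [11]. Related product structure under rank assumptions is studied in [12].

**Lemma 4.** *If $\psi$ has cut rank at most $R$, there is a complex unit product vector $f=\bigotimes_jf_j$ with $|\langle f,\psi\rangle|\gtrsim\|\psi\|_2$.*

*Proof.* Normalize $\psi$ and fix $k\ge1$. Let $\chi=\psi^{\otimes(k+1)}$, with copies numbered $0,\dots,k$. At coordinate $j$, let $X_j$ be the average over $a=0,\dots,k$ of the operator exchanging copies $0$ and $a$. Let $\Pi_j$ be the projector onto the symmetric subspace at that coordinate.

The operator $X_j$ is self-adjoint and equals the identity on the range of $\Pi_j$. The exchanges include the identity and generate the symmetric group. Hence $X_j$ has norm at most $1-\zeta$ on the orthogonal complement, for some $\zeta=\zeta(k,D)>0$.

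Expanding the product shows that $\langle\chi,\bigotimes_jX_j\,\chi\rangle$ is an average, over partitions $A_0,\dots,A_k$ of the coordinates, of

$$\langle\psi,(I_{A_0}\otimes\rho_{A_1}\otimes\dots\otimes\rho_{A_k})\psi\rangle.$$

Here $\rho_A$ is the partial trace of $\psi\psi^*$ onto $A$, and it has rank at most $R$. By Jensen's inequality for the spectral measure, each term is at least $\exp\sum_{a\ge1}\operatorname{tr}(\rho_{A_a}\log\rho_{A_a})\ge R^{-k}$.

Let $\chi_S$ be the projection of $\chi$ by $I-\Pi_j$ for $j\in S$ and by $\Pi_j$ for $j\notin S$. We have shown that

$$\sum_S(1-\zeta)^{|S|}\|\chi_S\|_2^2\ge R^{-k}.$$

Sets with $|S|>\zeta^{-1}\log(2R^k)$ contribute at most $R^{-k}/2$, and there are only $e^{o(M)}$ other sets. So $\|\chi_S\|_2\gtrsim1$ for some $S$ of size $o(M)$.

By Schur's lemma, $\Pi_j=(\operatorname{rank}\Pi_j)\int(zz^*)^{\otimes(k+1)}dz$, where $z$ is a uniform complex unit vector. Also $\operatorname{rank}\Pi_j\le(k+2)^D$. Therefore

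$$1\lesssim\Big\|\bigotimes_{j\notin S}\Pi_j\,\chi\Big\|_2^2\le(k+2)^{DM}\max_z\|\psi_z\|_2^{2(k+1)},$$

where $\psi_z$ is the contraction of $\psi$ with a unit product vector $z$ on the coordinates outside $S$. Completing $z$ by a suitable standard basis vector on $S$ loses at most a factor $D^{|S|}$ in squared overlap. The best squared overlap is thus at least $e^{-o(M)}(k+2)^{-DM/(k+1)}$. Since $k$ is arbitrary, the lemma follows. ∎

### 4.3 Detecting cycles through rank

From now on, coordinate $j$ is the configuration of a *block*, which is a graph with at most $b$ vertices, and $D=q^b$. Block $j$ has an energy $\theta_j$ with forest mean-field value $\Phi_j$.

Let $T$ be a forest of a block. A *$T$-square* consists of four distinct configurations $a^{st}$, with $s,t\in\{0,1\}$, whose restriction to each vertex and each edge of $T$ depends only on $s$ or only on $t$. On a $T$-square, every energy supported on $T$ is a function of $s$ plus a function of $t$. For a distribution $\mu$ on the block, define

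$$\Delta(\mu)=\min_T\ \max_{T\text{-squares }a}\big|\det\big(\mu(a^{st})\big)_{s,t}\big|,$$

where an empty maximum is zero. The function $\Delta$ is $1$-Lipschitz in the $\ell_1$ norm.

**Lemma 5.** *For every $\delta>0$ there is a $\kappa=\kappa(\delta,b,q)>0$ such that $H(\mu)+\mathbb E_\mu\theta_j\ge\Phi_j+\delta$ implies $\Delta(\mu)\ge2\kappa$.*

*Proof.* Suppose first that $\Delta(Q)=0$, and root a forest $T$ attaining the minimum. For any vertex $v$, fix the value of its parent, if it has one. Two configurations of the subtree at $v$ and two configurations of the remaining vertices form a $T$-square. All these determinants vanish, so the subtree is independent of the remaining vertices given the parent. By the chain rule, $Q$ is a forest distribution.

If the lemma fails, there is a sequence of counterexamples $(\mu_k,\vartheta_k)$ on a single block graph with $\mu_k\to Q$ and $\Delta(Q)=0$. Shift each energy $\vartheta_k$ so that its mean-field value is zero. Then $\vartheta_k\le0$ and $\mathbb E_{\mu_k}\vartheta_k\ge-\log D$. Since $Q\le(1+o(1))\mu_k$ pointwise,

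$$H(Q)+\mathbb E_Q\vartheta_k\ge H(\mu_k)+\mathbb E_{\mu_k}\vartheta_k-o(1)\ge\delta-o(1).$$

This is impossible, because $Q$ is a forest distribution. ∎

We call a function $F$ on the product of the blocks *$(R,\gamma)$-thin* if it has the following two properties.

**(a)** Its cut rank is at most $R$.

**(b)** There are forests $T_{ij}$ in block $j$, for $i=1,\dots,n$ with $n\le R$, such that the following holds. Choose a set $J$ of at most $\gamma M$ blocks. For each $j\in J$, choose a forest $T_j$ and a $T_j$-square $a_j$. Form the matrix with entries $F\big((a_j^{s_jt_j})_{j\in J},y\big)$, where rows are indexed by $s\in\{0,1\}^J$ and columns by $(t,y)$. Then its rank is at most

$$R\sum_{i=1}^n2^{|J|-r_i},\qquad r_i=|\{j\in J:T_j=T_{ij}\}|. \tag{3}$$

Intuitively, the rank available to component $i$ is halved whenever a block is tested against that component's own forest.

**Proposition 2.** *Fix $b,q$ and $\gamma,\delta>0$. Let $F\ne0$ be real and $(R,\gamma)$-thin, with $M\to\infty$ and $\log R=o(M)$. Put $P=|F|/\|F\|_1$. Then the event*

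$$\mathcal A=\Big\{x:\ P(x)>0,\ \ \sum_j\big(\theta_j(x_j)-\Phi_j\big)\ge\delta M+\log P(x)\Big\}$$

*satisfies $P(\mathcal A)\to0$.*

*Proof.* Suppose that $P(\mathcal A)$ is bounded away from zero along a subsequence.

**Step 1: a product distribution far from forests.** Assign each $x$ to a member of the family $\mathcal Q$ of Lemma 3 that maximizes $Q(x)$. Some $p=\bigotimes_jp_j\in\mathcal Q$ is assigned a set $\mathcal A_1\subseteq\mathcal A$ with $P(\mathcal A_1)\gtrsim1$. Put

$$\mathcal A_2=\{x\in\mathcal A_1:P(x)\ge P(\mathcal A_1)p(x)/2\}.$$

Then $P(\mathcal A_2)\ge P(\mathcal A_1)/2$, and $p\lesssim P\lesssim p$ on $\mathcal A_2$. Hence $\pi:=p(\mathcal A_2)\gtrsim1$.

Let $\mu=p(\cdot\mid\mathcal A_2)$, with marginals $\mu_j$. Since $p$ is a product,

$$\sum_j\mathrm{KL}(\mu_j\|p_j)\le\mathrm{KL}(\mu\|p)=\log(1/\pi)=o(M).$$

Average the inequality defining $\mathcal A$ under $\mu$, and use $P\gtrsim p$ on $\mathcal A_2$. This gives

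$$\sum_j\big(H(\mu_j)+\mathbb E_{\mu_j}\theta_j-\Phi_j\big)\ge\delta M-o(M).$$

Each summand is at most $\log D$, so $\Omega(M)$ summands are at least $\delta/2$. By Lemma 5 and Pinsker's inequality, there is a set $I$ of $\Omega(M)$ blocks with $\Delta(p_j)\ge\kappa$, where $\kappa=\kappa(\delta/2,b,q)$.

**Step 2: a random restriction.** Fix constants $\tau,\lambda>0$ such that

$$3\sqrt{(D+3)\tau}\le\kappa/4,\qquad\lambda\ge\tau^{-3},\qquad\eta:=e^{-\lambda}\le\gamma/2.$$

Let $\Gamma$ contain each block of $I$ independently with probability $\eta$, and independently draw $x\sim p$. For $Q\in\mathcal Q$, define

$$t_j(Q)=1-\sum_a\sqrt{Q_j(a)p_j(a)},\qquad w_Q=\prod_{j\notin\Gamma}\frac{Q_j(x_j)}{p_j(x_j)}.$$

Then

$$\mathbb E\Big[\sqrt{w_Q}\,e^{\lambda\sum_{j\in\Gamma}t_j}\Big]\le\prod_{j\in I}\big((1-\eta)(1-t_j)+\eta e^{\lambda t_j}\big)\le1.$$

The last inequality holds because each factor is convex in $t_j\in[0,1]$ and equals $1$ at both endpoints. By Markov's inequality, except with probability $\pi/4$, every $Q\in\mathcal Q$ satisfies

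$$w_Q\le(4|\mathcal Q|/\pi)^2\,e^{-2\lambda\sum_{j\in\Gamma}t_j(Q)}.$$

With probability at least $\pi/2$, we have $p(\mathcal A_2\mid x_{\Gamma^c})\ge\pi/2$. Except with probability $e^{-\Omega(M)}$, the size $m=|\Gamma|$ lies between $\eta|I|/2$ and $\gamma M$. We can therefore fix $\Gamma$ and $x_{\Gamma^c}$ with all three properties. The function

$$u(y)=\frac{F(y,x_{\Gamma^c})}{\|F\|_1\,p(x_{\Gamma^c})}$$

on the blocks of $\Gamma$ then satisfies

$$\|u\|_1\gtrsim1,\qquad|u(y)|\lesssim\sum_{Q\in\mathcal Q}\ \prod_{j\in\Gamma}e^{-2\lambda t_j(Q)}Q_j(y_j). \tag{4}$$

**Step 3: a product vector far from forests.** Put $\omega_j=\sqrt{p_j+\tau}$ and $\psi=u/\bigotimes_{j\in\Gamma}\omega_j$. This function has cut rank at most $R$. Lemma 4 and the Cauchy–Schwarz inequality give unit vectors $f_j$ whose product $f$ satisfies

$$|\langle f,\psi\rangle|\gtrsim\|\psi\|_2\ge(1+D\tau)^{-m/2}\|u\|_1\gtrsim e^{-D\tau m/2}. \tag{5}$$

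Let $\varepsilon_j=\big\||f_j|-\sqrt{p_j}\big\|_2$. For any $Q\in\mathcal Q$, we have $\|Q_j-p_j\|_2\le\|Q_j-p_j\|_1\le\sqrt{8t_j}$. Therefore

$$e^{-2\lambda t_j}\langle|f_j|,Q_j/\omega_j\rangle\le\langle|f_j|,\sqrt{p_j}\rangle+e^{-2\lambda t_j}\sqrt{8t_j/\tau}\le1-\varepsilon_j^2/2+\tau.$$

The last step uses $8te^{-4\lambda t}\le1/\lambda\le\tau^3$. By (4), it follows that $|\langle f,\psi\rangle|\lesssim\exp(\tau m-\sum_j\varepsilon_j^2/2)$. Comparing with (5) gives $\sum_j\varepsilon_j^2\le(D+3)\tau m$ for large $M$.

Call $j\in\Gamma$ *good* if $\varepsilon_j^2\le2(D+3)\tau$. At least $m/2$ blocks are good, and each good block satisfies

$$\big\||f_j|\omega_j-p_j\big\|_1\le\sqrt{D\tau}+\varepsilon_j\le\kappa/4.$$

The entries of $f_j\omega_j$ have modulus at most $2$. Also, replacing the entries of a $2\times2$ matrix by their moduli cannot increase the modulus of its determinant. Since $\Delta(p_j)\ge\kappa$, every forest $T$ of a good block has a $T$-square on which the determinant of $f_j\omega_j$ has modulus at least $\kappa/2$.

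**Step 4: the rank contradiction.** We filter these $2\times2$ matrices into identity matrices, following the idea of entanglement concentration [13]. For a good block $j$ and a forest $T$, let $S_{j,T}v$ be the $2\times2$ matrix of values of $\omega_jv$ on the square just found. Define linear maps

$$K_{j,T}\,v=\beta\,(S_{j,T}f_j)^{-1}S_{j,T}v,\qquad\beta=2^{-b^2}\kappa/8.$$

With the Frobenius norm on matrices, $\|K_{j,T}\|\le8\beta/\kappa=2^{-b^2}$. A block has at most $2^{b^2}$ forests, so we may define

$$K_{j,0}=\Big(I-\sum_TK_{j,T}^*K_{j,T}\Big)^{1/2}.$$

For the other blocks of $\Gamma$, use only $K_{j,0}=I$.

An *outcome* $o=(o_j)$ selects one of these maps in each block. Put $K_o=\bigotimes_jK_{j,o_j}$, so that $\sum_oK_o^*K_o=I$. The numbers $\|K_of\|_2^2$ form a product distribution on outcomes. Because $K_{j,T}f_j=\beta I_2$, a good block selects each of its forests with probability $2\beta^2$.

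Fix an outcome with $K_of\ne0$, and let $J=\{j:o_j\ne0\}$. Then

$$K_of=\|K_of\|_2\,2^{-|J|/2}\,I_{2^{|J|}}\otimes g$$

for a unit vector $g$ on the remaining blocks. Contracting $K_o\psi$ with $g$ gives a square matrix $Y_o$ with $\|Y_o\|_F\le\|K_o\psi\|_2$. Up to an invertible left factor, the columns of $Y_o$ are linear combinations of columns of the matrix in property (b), with $T_j=o_j$. So (3) bounds its rank. The inequality $|\operatorname{tr}Y|\le\sqrt{\operatorname{rank}Y}\,\|Y\|_F$ now gives

$$|\langle K_of,K_o\psi\rangle|\le\|K_of\|_2\,\|K_o\psi\|_2\Big(R\sum_i2^{-r_i(o)}\Big)^{1/2}.$$

Sum over outcomes and apply Cauchy–Schwarz:

$$\frac{|\langle f,\psi\rangle|^2}{\|\psi\|_2^2}\le R\sum_i\sum_o\|K_of\|_2^2\,2^{-r_i(o)}\le R^2(1-\beta^2)^{m/2}=e^{-\Omega(M)}.$$

This contradicts the first inequality in (5). ∎

### 4.4 Proof of Theorem 3

If the theorem fails, there is a sequence of models and decompositions with $N\to\infty$, $\log B=o(N)$ and $L\ge e^{\Phi+\delta N}$.

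Choose $\epsilon\in(0,1/6)$ with $3\epsilon\log q\le\delta/4$, and let $b$ be the corresponding component size for the class. Choose $\rho>0$ so that Hamming balls of radius $\rho N$ contain at most $e^{\delta N/2}$ configurations. Fix $0<\gamma<\min(\delta/4,\epsilon\rho/2)$.

Apply Lemma 2 with $\ell=\lceil e^{\gamma N}\rceil$. Then $|\mathcal X\setminus U|\le e^{\gamma N+o(N)}$ and, for large $N$, $\sum_UF\ge e^{\Phi+\delta N}/2$. Extend $F$ by zero and put $P=|F|/\|F\|_1$. Since $F$ has positive sum, $P(F>0)\ge1/2$. Wherever $F>0$,

$$e^{\theta(x)}\ge F(x)\ge\tfrac12e^{\Phi+\delta N}P(x). \tag{6}$$

In particular, $P(x)\le2e^{-\delta N}$ at these points.

**Choosing a slice.** The points with $F>0$ that lie within distance $\rho N$ of $\mathcal X\setminus U$ have total mass $o(1)$. Select each vertex independently with probability $\epsilon$. A point at greater distance agrees with some member of $\mathcal X\setminus U$ on all selected vertices with probability at most $e^{\gamma N+o(N)-\epsilon\rho N}=o(1)$.

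Fix a typical selection and add a separator of size at most $\epsilon N$. We obtain a set $S$ of at most $3\epsilon N$ vertices such that the connected components of $G-S$ have size at most $b$. These are our blocks, and their number $M$ lies between $N/(2b)$ and $N$. A *slice* is the set of configurations with a given value of $x_S$. By construction, the event

$$\mathcal A_0=\{x:F(x)>0\text{ and the slice of }x\text{ is contained in }U\}$$

has probability at least $1/3$.

Slices of mass below $q^{-|S|}/12$ carry at most $1/12$ in total. Slices in which $\mathcal A_0$ has conditional probability below $1/6$ contribute at most $1/6$ to $P(\mathcal A_0)$. Hence some slice is of neither kind, and it is contained in $U$. Fix this slice, and let $P'$ be $P$ conditioned on it.

On the slice, $\theta=\theta_0+\sum_j\theta_j(x_j)$ for a constant $\theta_0$ and block energies $\theta_j$. Taking a product of optimal forest distributions on the blocks shows that $\Phi\ge\theta_0+\sum_j\Phi_j$. By (6), with $P'$-probability at least $1/6$,

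$$\sum_j\big(\theta_j(x_j)-\Phi_j\big)\ge\delta N-|S|\log q-\log24+\log P'(x)\ge\tfrac\delta2M+\log P'(x).$$

This contradicts Proposition 2, provided that $F$ is thin on the slice.

**Checking thinness.** Consider either kind of matrix in the definition of thinness. Suppose that, for each $i$, we can label the rows so that the label and the column together determine $\theta^i$. Let $B'$ be the total number of labels over all $i$.

Among any $d(B')$ rows, two distinct subsets have the same label counts. In every column, their difference is a trade of length at most $d(B')$. If $d(B')\le\ell$, condition 2 of Lemma 2 makes these rows linearly dependent. The rank is then less than $d(B')\le5B'\log_2(2B')$.

On the slice, each $\theta^i$ is a sum over blocks. For property (a), label a row by the value of $\theta^i$ in one fixed column. This gives $B'\le B$.

For property (b), let $T_{ij}$ be the forest of component $i$ restricted to block $j$. Label row $s$ by the value of $\theta^i$ in one fixed column, together with the bits $s_j$ for which $T_j\ne T_{ij}$. This label suffices because, when $T_j=T_{ij}$, the effect on $\theta^i$ of changing $t_j$ does not depend on $s_j$. If $\theta^i$ has $B_i$ buckets, then

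$$B'\le\sum_iB_i2^{|J|-r_i}\le B\,2^{\gamma N}.$$

In both cases $d(B')\le\ell$ for large $N$. Thus $F$ is $(R,\gamma)$-thin on the slice, with $R=5B\log_2(2^{N+1}B)=e^{o(M)}$. ∎

### 4.5 Energy bins and sharpness

Theorem 3 also limits decompositions that have many distinct energies but parameters of moderate size. Suppose that $n$ and the magnitudes of all local terms of the components are at most $e^{o(N)}$. Round these terms to multiples of $1/(nN^2)$, in the manner of the energy bins of [1]. This changes $\log L$ and $\Phi$ by $o(1)$ and leaves $e^{o(N)}$ buckets. Hence $\log L\le\Phi+o(N)$ in this case too.

For bounded interactions, any exponential budget closes a fixed fraction of the remaining gap, up to $o(N)$.

**Theorem 4.** *Fix $q$, a hyperfinite class, $a\in(0,1]$ and $W<\infty$. Suppose that changing one variable changes $\theta$ by at most $W$. Then some decomposition with $B\le q^{aN+o(N)}$ satisfies*

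$$\log L\ge\Phi+a(\log Z-\Phi)-o(N).$$

*Proof.* Choose a separator $S$ of size $o(N)$ that leaves blocks of size $o(N)$, and fix $x_S$ arbitrarily. Conditioning on the best value of $x_S$ costs at most $|S|\log q$, and changing to the fixed value costs at most $|S|W$. So fixing $x_S$ lowers each of $\log Z$ and $\Phi$ by $o(N)$.

The gap between these two quantities is now a sum of nonnegative block gaps. Select blocks in decreasing order of gap per vertex until they cover a fraction $a$ of $V\setminus S$. Their union $A$ has at most $aN+o(N)$ vertices and carries at least a fraction $a$ of the gap.

Let $Q$ be a point mass on $S$, the exact Gibbs distribution on $A$, and the rounded optimal forest distribution from Theorem 2 on the other blocks. Then $\Psi(Q)\ge\Phi+a(\log Z-\Phi)-o(N)$. The value $Q(x)$ is determined by $x_{S\cup A}$ together with a forest energy that has polynomially many values. Add to that energy a large multiple of an injective unary encoding of $x_{S\cup A}$, and apply Proposition 1. ∎

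## 5 Ising grids and cliques

The experiments of [1] use grids and cliques. The optimized lower bound behaves quite differently on these two families. We write $s_v\in\{-1,1\}$ for the spins.

**Corollary 1.** *Consider Ising models on square grids whose couplings satisfy $0<w_0\le|w_{uv}|\le w_1$ and whose fields are bounded by $w_1$. Some decomposition into two forests has $L=Z$. However, there is a $c=c(w_0,w_1)>0$ such that, for large $N$, every decomposition with $B\le e^{cN}$ has $L\le e^{-cN}Z$.*

*Proof.* The rows and the columns form two forests, so Theorem 1 gives the first claim. By Theorem 3, it remains to show that $\log Z-\Phi=\Omega(N)$.

Let $p$ be the Gibbs distribution and $Q$ a forest distribution, so that $\log Z-\Psi(Q)=\mathrm{KL}(Q\|p)$. Choose $\Omega(N)$ disjoint unit squares with no edges between them. From each, select an edge that is missing from the forest of $Q$. Condition on all spins other than the endpoints of the selected edges.

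Under $Q$, the remaining spins are independent. Under $p$, they form independent pairs whose $2\times2$ probability tables have determinants bounded away from zero. By Pinsker's inequality, each pair contributes a positive constant to the conditional divergence. ∎

**Theorem 5.** *Fix $w>0$, let $N$ be even, and let $\theta(s)=-w(\sum_vs_v)^2$ on the complete graph. Some decomposition with $O(N^3)$ buckets satisfies $L\ge Z/(N+1)$ and*

$$\log L\ge\Phi+\frac N2\log\frac2{1+e^{-2w}}-\log(N+1).$$

*Proof.* Apply Proposition 1 with $f=\sum_vs_v$ and $Q$ uniform on $\{f=0\}$. This gives

$$L\ge\binom N{N/2}\ge\frac{2^N}{N+1}\ge\frac Z{N+1}.$$

Now let $Q$ be any forest distribution. Two-color its forest, and let $A$ be the larger color class. Given the spins outside $A$, the spins in $A$ are independent. Let $t_v\le1/2$ be the conditional probability of the less likely value of $s_v$. Its conditional variance is $4t_v(1-t_v)\ge2t_v$. With $h$ denoting binary entropy,

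$$\Psi(Q)\le(N-|A|)\log2+\sum_{v\in A}\mathbb E\big[h(t_v)-2wt_v\big].$$

Since $h(t)-2wt\le\log(1+e^{-2w})$ and $|A|\ge N/2$, we get $\Phi\le\frac N2\log\big(2(1+e^{-2w})\big)$. ∎

## 6 Conclusions

For pairwise models over a fixed alphabet on hyperfinite graphs, the best minimum matching bound with subexponentially many buckets agrees with forest-structured mean field to leading order. Polynomially many buckets already reach this value. An improvement that is linear in $N$ requires exponentially many buckets, however quickly the matching itself can be computed. On cliques, polynomially many buckets can give such an improvement.

Our proof does not give an explicit value for the constant $c$ in Theorem 3. It also leaves open whether that theorem holds on bounded-degree expanders.
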